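\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem,booktabs,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Parallel Gross Substitutes Maximization:\\
$O(\log\log n)$-Round Algorithms and Hardness of Using Fewer Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gross substitutes valuations are submodular functions that the greedy algorithm maximizes exactly under a cardinality constraint. Greedy is sequential, and the cost of parallelizing it is measured by \emph{adaptivity}, the number of rounds of polynomially many value queries. Kupfer, Qian, Balkanski, and Singer (2020) obtained a $(1-\eps)$-approximation in $O(\log n)$ rounds and showed that this is nearly optimal if only feasible sets may be queried. In the standard model, where any set may be queried, their lower bound covers a single round. We close this gap: for every constant approximation ratio below one, the adaptive complexity is $\Theta(\log\log n)$. Our algorithm selects $k$ out of $n$ elements with ratio $1-\eps$ in $O(\eps^{-1}\log\log(4n/k)+\eps^{-2}\log^2(1/\eps))$ rounds. It shrinks the ground set by running an inexact reverse greedy procedure on random samples, following a schedule derived from binary search with lies. On the negative side, we prove that $r$ rounds yield a ratio of at most $O((\log\log n/\log n)^{1/r})$, even for assignment valuations and $\exp(n^{1/3})$ queries. More generally, we show that ratio $\alpha\in[1/\log n,1/2]$ takes $\Theta(\log\log n/\log(1/\alpha))$ rounds.
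\end{abstract}

\section{Introduction}

Gross substitutes (GS) valuations are a basic model of diminishing returns. They were introduced to guarantee the existence of market equilibria \cite{KC82}, and they coincide with the M${}^\natural$-concave set functions of discrete convex analysis \cite{MS99,FY03}. Assignment valuations and weighted matroid rank functions are examples. They also form a tractable class for subset selection: the greedy algorithm finds a best set of $k$ elements for a GS valuation, whereas it guarantees only a $1-1/\mathrm{e}$ fraction of the optimum for a monotone submodular function \cite{NWF78}.

In large learning applications, the $k$ sequential steps of the greedy algorithm become a bottleneck. Balkanski and Singer \cite{BS18} therefore proposed counting \emph{adaptive rounds}, in each of which polynomially many function values are requested at once. They showed that a constant-factor approximation for monotone submodular functions on $n$ elements takes $\tilde\Theta(\log n)$ rounds. For GS valuations, Kupfer, Qian, Balkanski, and Singer \cite{KQBS20} achieved ratio $1-\eps$ in $O(\log n)$ rounds for constant $\eps$. They proved a nearly matching lower bound under the additional restriction that every queried set has at most $k$ elements. Without that restriction, they showed only that one round cannot beat ratio $1/2$. This leaves the following question open: \emph{how many rounds does GS maximization require in the standard value-query model?}

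\subsection{Our contribution}
We show that the answer is $\Theta(\log\log n)$ for every constant ratio in $(0,1)$.

In Section~\ref{sec:sparsify}, we reduce the ground set to $k\cdot\mathrm{polylog}(n/k)$ elements in $O(\log\log n)$ rounds while nearly preserving the optimum (Theorem~\ref{thm:sparsify}). This is the main technical step on the positive side. In Section~\ref{sec:alg}, we derive a $(1-\eps)$-approximation in $O(\eps^{-1}\log\log(4n/k)+\eps^{-2}\log^2(1/\eps))$ rounds (Theorem~\ref{thm:near}), an exponential improvement in $n$ over \cite{KQBS20}. Thus infeasible queries speed up GS maximization exponentially, although they cannot do so for general submodular functions \cite{BS18}. We also obtain any smaller ratio $\alpha$ in $O(1+\log\log n/\log(1/\alpha))$ rounds (Theorem~\ref{thm:trade}).

In Section~\ref{sec:hard}, we prove that an $r$-round algorithm has ratio $O((\log\log n/\log n)^{1/r})$ (Theorem~\ref{thm:hard}). To our knowledge, this is the first lower bound for this problem that allows arbitrary queries and more than one round. It matches both algorithms up to a constant factor in the number of rounds, for fixed $\eps$ and for all $\alpha\in[1/\log n,1/2]$ (Corollary~\ref{cor:tight}).

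\subsection{Related work}
For monotone submodular functions, ratio $1-1/\mathrm{e}-\eps$ is attainable in $O(\log n)$ rounds for constant $\eps$ \cite{BRS19a,EN19,FMZ19}, while polynomially many rounds are needed as $\eps$ becomes small \cite{LLV20}. Non-adaptive maximization of non-monotone functions was studied recently in \cite{CUV26}. Lower bounds for general submodular functions do not transfer to the subclass of GS valuations. We follow the scheme of \cite{BS18}, in which each round reveals one layer of hidden information, but need a different construction to realize it.

Our algorithms use several known ideas. Oki and Sakaue \cite{OS24} proved that the local errors of a greedy procedure for M${}^\natural$-concave functions affect its final value only additively. We use their one-step inequality in Appendix~\ref{app:finish}, and Lemma~\ref{lem:replace} is a counterpart of it for deletions. We count the elements that survive against a random sample by the symmetry argument familiar from randomized linear programming \cite{Cla95,GW01}. Our schedules come from the weighting method for binary search with erroneous answers \cite{RMKWS80}. Once the ground set is small, we apply adaptive sequencing \cite{BRS19b}, which is also the technique of \cite{KQBS20}.

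\section{Preliminaries}
Let $V$ be a ground set of size $n$. We write $S+e=S\cup\{e\}$, $S-e=S\setminus\{e\}$, and $f(e\mid S)=f(S+e)-f(S)$. A \emph{valuation} is a monotone function $f:2^V\to\R_{\ge0}$ with $f(\emptyset)=0$. It is \emph{GS} if and only if it is M${}^\natural$-concave \cite{FY03}, which means that for all $S,S'\subseteq V$ and $e\in S\setminus S'$,
\[
 f(S)+f(S')\le\max\Bigl\{f(S-e)+f(S'+e),\ \max_{a\in S'\setminus S}\bigl[f(S-e+a)+f(S'+e-a)\bigr]\Bigr\}.
\]
We need two known consequences. The first is from \cite{GS99}. The second follows from \cite[Theorem~4.2]{MS99} and is stated in this form in \cite[Proposition~2.1(b)]{OS24}.

\begin{proposition}\label{prop:exchange}
Every GS valuation $f$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item It is submodular: $f(e\mid S)\ge f(e\mid S')$ whenever $S\subseteq S'$.
\item If $|S|\le|S'|$ and $e\in S\setminus S'$, then some $a\in S'\setminus S$ satisfies
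\[
 f(S)+f(S')\le f(S-e+a)+f(S'+e-a).
\]
\end{enumerate}
\end{proposition}

We use Chernoff bounds in the following form. A binomial variable $N$ with mean $\nu$ satisfies $\Pr[N\le\nu/2]\le\exp(-\nu/8)$, and $\Pr[N\ge2\bar\nu]\le\exp(-\bar\nu/3)$ for every $\bar\nu\ge\nu$. The symbol $\log$ denotes the binary logarithm.

\subsection{Examples of GS valuations}

\paragraph{Weighted matroid rank functions.}
Given a matroid with non-negative weights, let $f(S)$ be the largest weight of an independent subset of $S$. Two rounds suffice to maximize such a function: query the singletons, sort them, and query all prefixes of the sorted order. This example shows how large query sets can help.

\paragraph{Assignment (OXS) valuations.}
Consider a collection of \emph{pools}, each with a number of slots called its capacity, and a weight for every pair of an element and a pool. An \emph{assignment} of $S$ places some elements of $S$ in distinct slots. Let $f(S)$ be the largest total weight of an assignment. This is a GS valuation \cite{LLN06}. We allow negative weights, which is harmless because an element may stay unassigned and earn zero.

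\subsection{Basic setup}
The input is an integer $1\le k\le n$ and a value oracle for a GS valuation $f$. A set is \emph{feasible} if it has at most $k$ elements. For $W\subseteq V$, let $\OPT(W)$ be the largest value of a feasible subset of $W$, and let $\OPT=\OPT(V)$.

An \emph{$r$-round algorithm}, where $r\ge1$, submits at most $r$ batches of queries and outputs a feasible set $S$. Each batch may depend on earlier answers and on internal randomness, and it may contain sets of any size. The algorithm has \emph{ratio} $\alpha$ if $\E[f(S)]\ge\alpha\cdot\OPT$ on every input. The \emph{adaptive complexity} of ratio $\alpha$ is the least number of rounds in which it can be achieved for all $k$ with polynomially many queries.

\section{Shrinking the ground set by peeling with local errors}\label{sec:sparsify}
The reverse greedy algorithm repeatedly deletes an element of least marginal value. This section studies a parallel, inexact version. Call a set $Z$ \emph{$\theta$-essential} if $f(a\mid Z-a)\ge\theta$ for all $a\in Z$. Every set is $0$-essential. By submodularity, every subset $Z'$ of a $\theta$-essential set is $\theta$-essential and satisfies $f(Z')\ge\theta|Z'|$. Define the \emph{peeling operator}
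\[
 P_\theta(Z)=\begin{cases}
 Z&\text{if }|Z|\le k,\\
 \{a\in Z: f(a\mid Z-a)\ge\theta\}&\text{otherwise.}
 \end{cases}
\]
It can be evaluated in one round, and its output is feasible or $\theta$-essential. If the threshold rises in small steps, each deleted element has a good substitute in every feasible set.

\begin{lemma}\label{lem:replace}
Let $Z$ be $\theta$-essential with $|Z|>k$, and let $e\in Z$ satisfy $f(e\mid Z-e)\le\theta+\delta$. For every feasible $S\ni e$, there is $a\in Z\setminus S$ with $f(S-e+a)\ge f(S)-\delta$.
\end{lemma}
\begin{proof}
Since $|S|\le|Z-e|$, Proposition~\ref{prop:exchange}(b) gives $a\in Z\setminus S$ with $f(S)+f(Z-e)\le f(S-e+a)+f(Z-a)$. Hence
\[
 f(S)-f(S-e+a)\le f(e\mid Z-e)-f(a\mid Z-a)\le\delta.\qedhere
\]
\end{proof}

To see how we use this lemma, take a random sample $X$ of density $q$ and peel $X+e$ separately for each $e$, with thresholds $\delta,2\delta,\dots$, until the set is feasible. If $e$ is deleted, it has a substitute in $X$. By symmetry, at most $k/q$ elements survive their own peeling in expectation. Keeping $X$ and the survivors thus reduces $n$ to $2\sqrt{nk}$ for the best $q$. Repeating this $\log\log n$ times, however, requires a step size that makes each repetition take about $\log\log n$ rounds. To avoid the resulting quadratic bound, we peel samples of all densities together, so that a substitute inherits the progress already made on sparser samples.

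Fix $U\subseteq V$, a real $H>0$, and integers $T\ge2$, $b\ge4$, $B\ge1$ with $|U|\le2^Tk$. Put
\[
 \Phi=\lceil\log_bT\rceil,\qquad\delta=\frac{H}{B\Phi}.
\]
For $t=1,\dots,T+1$, let $X_t$ contain each element of $U$ with probability $q_t=2^{t-T-1}$, all choices being independent. In particular, $X_{T+1}=U$ and $\E|X_1|\le k$.

\paragraph{Peeling along a schedule.}
A \emph{schedule} $\sigma$ is a finite sequence over $\{1,\dots,T\}$. Let $c_\sigma(t)$ be the number of its entries that are at least $t$, and let $\sigma^-$ be $\sigma$ without its last entry. For $Y\subseteq U$ and $1\le t\le T$, we define sets $Z^t_\sigma(Y)$ and $A^t_\sigma$. Set $A^0_\sigma=U$ for every $\sigma$, and $Z^t_\sigma(Y)=Y$ and $A^t_\sigma=U$ for the empty schedule. For non-empty $\sigma$, set
\begin{equation}\label{eq:process}
 Z^t_\sigma(Y)=A^{t-1}_\sigma\cap P_{\delta c_\sigma(t)}\bigl(Z^t_{\sigma^-}(Y)\bigr),
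 \qquad
 A^t_\sigma=\{e\in U: e\in Z^t_\sigma(X_t+e)\}.
\end{equation}
Thus $A^t_\sigma$ consists of the elements that have survived against $X_1,\dots,X_t$. The following properties are immediate by induction.
\begin{enumerate}[label=(Z\arabic*)]
\item The set $Z^t_\sigma(Y)$ is feasible or $\delta c_\sigma(t)$-essential.
\item We have $Z^t_\sigma(Y)\subseteq Y\cap A^{t-1}_\sigma$. The set $A^t_\sigma$ can only shrink when $t$ increases or $\sigma$ is extended.
\item For fixed $\sigma$, the map $Y\mapsto Z^t_\sigma(Y)$ depends on the samples only through $X_1,\dots,X_{t-1}$.
\end{enumerate}
Each entry of a schedule costs one round. Indeed, we can peel all sets $Z^t_{\sigma^-}(X_t+e)$ at once and then form the intersections in \eqref{eq:process} in increasing order of $t$ without further queries.

\paragraph{Tree of schedules.}
We run the schedules at the leaves of a binary tree that depends only on $T$, $b$, and $B$. A node is a pair $(\sigma,h)$ with $1\le h\le T+1$, and its \emph{weight} is
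\[
 \omega(\sigma,h)=\sum_{t=1}^{h-1}b^{-c_\sigma(t)/B}.
\]
The root has the empty schedule and $h=T+1$. A node is a leaf if its weight is at most $b^{-\Phi}$. Otherwise, its \emph{pivot} is the least $p<h$ with $\sum_{t\le p}b^{-c_\sigma(t)/B}\ge(1-1/b)\,\omega(\sigma,h)$, and it has two children. The \emph{advance child} is $(\sigma^+,h)$, where $\sigma^+$ is $\sigma$ followed by $B$ copies of $p$. The \emph{cut child} is $(\sigma,p)$.

\begin{algorithm}[tb]
\caption{Shrinking the ground set $U$}\label{alg:sparsify}
\begin{algorithmic}[1]
\State Draw $X_1,\dots,X_{T+1}$ and set $W\gets X_1$
\For{every leaf $(\sigma,h)$, every $1\le t<h$, and every $e\in X_{t+1}$, in parallel}
 \State Compute $Z=Z^t_\sigma(X_t+e)$ by \eqref{eq:process}\label{line:Z}
 \If{$e\in Z$ and $|Z|\le k$} add $e$ to $W$\label{line:add}\EndIf
\EndFor
\If{some set from line~\ref{line:Z} is infeasible} add $k$ elements of one such set to $W$\label{line:big}\EndIf
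\State \Return $W$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sparsify}
Algorithm~\ref{alg:sparsify} uses at most $4B\lceil\log_bT\rceil$ rounds of $O((bT)^9n^2)$ queries. Its output satisfies $\E|W|\le(bT)^9k$ and, for every realization of the samples,
\[
 \OPT(W)\ge\min\Bigl\{kH,\ \OPT(U)-\frac{b^2kH}{B}\Bigr\}.
\]
\end{theorem}

\begin{proof}
We first bound the tree. The root has weight $T\le b^\Phi$. An advance divides the terms with $t\le p$ by $b$, and the other terms form at most a $1/b$ fraction of the weight. It therefore multiplies the weight by at most $2/b\le b^{-1/2}$. By the minimality of $p$, a cut multiplies the weight by at most $1-1/b$, and $(1-1/b)^{b^2}\le\exp(-b)\le b^{-2}$. Hence a path from the root has at most $4\Phi$ advances and at most $b^2\Phi$ cuts. Padding the paths to exactly these numbers shows that the number of leaves is at most
\[
 \binom{(b^2+4)\Phi}{4\Phi}\le\Bigl(\frac{\mathrm{e}(b^2+4)}{4}\Bigr)^{4\Phi}\le b^{8\Phi}\le(bT)^8.
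\]
Every schedule has length at most $4B\Phi$ and requires $O(Tn^2)$ queries per entry. This proves the bounds on rounds and queries.

Next, we bound $\E|W|$. Fix a leaf $(\sigma,h)$ and $t<h$, and condition on $X_1,\dots,X_{t-1}$. Let $\Pi(Y)=Z^t_\sigma(Y)$ if this set is feasible, and $\Pi(Y)=\emptyset$ otherwise. By (Z2) and (Z3), $\Pi$ is a fixed map with $\Pi(Y)\subseteq Y$. The set $X_t+e$ is independent of the event $e\in X_t$, so
\[
 q_t\sum_{e\in U}\Pr[e\in\Pi(X_t+e)]=\sum_{e\in U}\Pr[e\in\Pi(X_t)]\le k.
\]
As $X_{t+1}$ is independent of $X_1,\dots,X_t$, line~\ref{line:add} adds at most $kq_{t+1}/q_t=2k$ elements in expectation for this leaf and this $t$. Therefore $\E|W|\le2k+2kT(bT)^8\le(bT)^9k$.

We turn to the value. At a leaf, every $t<h$ has $b^{-c_\sigma(t)/B}\le b^{-\Phi}$, that is, $\delta c_\sigma(t)\ge H$. If the condition in line~\ref{line:big} holds, then (Z1) shows that $W$ contains an $H$-essential set of size $k$, and $\OPT(W)\ge kH$. Assume from now on that this condition fails.

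Say that $e$ is \emph{attached} to a node $(\sigma,h)$ if $e\in X_s\cap A^{s-1}_\sigma$ for some $1\le s\le h$. Every element of $U$ is attached to the root, with $s=T+1$. Every element attached to a leaf lies in $W$: either $s=1$, or line~\ref{line:add} adds it with $t=s-1$. The next claim lets us descend the tree.

\begin{center}
\fbox{\begin{minipage}{.95\textwidth}
\textbf{Helper claim.} Let $S\subseteq U$ be feasible, and let $e\in S$ be attached to an internal node. Either $e$ is attached to the advance child, or some $a\in U\setminus S$ is attached to the cut child and satisfies $f(S-e+a)\ge f(S)-\delta$.
\end{minipage}}
\end{center}

Start with an optimal feasible $S\subseteq U$ and any $e\in S\setminus W$. Apply the claim from the root to a leaf, replacing the current element at every cut. There are at most $b^2\Phi$ cuts, so this exchanges $e$ for an element of $W$ at a loss of at most $b^2\Phi\delta=b^2H/B$. The other elements of $S$ are unchanged. After at most $k$ such descents we have $S\subseteq W$, which gives the desired bound.

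It remains to prove the helper claim. Let the node be $(\sigma,h)$ with pivot $p$, and let $e\in X_s\cap A^{s-1}_\sigma$ with $s\le h$.

\underline{\textbf{Case 1:} $e\in A^{s-1}_{\sigma^+}$.} Then $e$ is attached to the advance child.

\underline{\textbf{Case 2:} $e\notin A^{s-1}_{\sigma^+}$.} Let $\rho$ be the shortest prefix of $\sigma^+$ with $e\notin A^{s-1}_\rho$. By (Z2), $\sigma$ is a prefix of $\rho^-$. Let $t$ be the least index with $e\notin A^t_\rho$, so that $1\le t\le s-1$, and put $Z=Z^t_{\rho^-}(X_t+e)$. Since $e\in A^{s-1}_{\rho^-}\subseteq A^t_{\rho^-}$, we have $e\in Z$. Since $e\in A^{t-1}_\rho\setminus A^t_\rho$, equation \eqref{eq:process} shows that $P_{\delta c_\rho(t)}$ deletes $e$ from $Z$. Hence $|Z|>k$, the set $Z$ is $\delta c_{\rho^-}(t)$-essential by (Z1), and
\[
 \delta c_{\rho^-}(t)\le f(e\mid Z-e)<\delta c_\rho(t).
\]
It follows that $c_\rho(t)=c_{\rho^-}(t)+1$, and so $t\le p$. Lemma~\ref{lem:replace} gives $a\in Z\setminus S$ with $f(S-e+a)\ge f(S)-\delta$. As $a\ne e$, (Z2) implies $a\in X_t\cap A^{t-1}_{\rho^-}\subseteq X_t\cap A^{t-1}_\sigma$. Thus $a$ is attached to the cut child $(\sigma,p)$.
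\end{proof}

The algorithm never computes the substitutes, which appear only in the analysis. Note also that peeling acts only on infeasible sets. This is why the lower bound of \cite{KQBS20} for feasible queries does not apply.

\section{Low-adaptivity algorithms}\label{sec:alg}
This section turns Theorem~\ref{thm:sparsify} into approximation algorithms.

\paragraph{Guessing the scale.}
One round determines $\Delta=\max_ef(\{e\})$, and $\Delta\le\OPT\le k\Delta$. We may assume $\Delta>0$. One of the values $\lambda=2^i\Delta/k$, $0\le i\le\lceil\log k\rceil$, satisfies
\begin{equation}\label{eq:guess}
 \OPT\le k\lambda\le2\cdot\OPT.
\end{equation}
We run our algorithms for all these values in parallel and select the best output in a last round. The bounds on rounds and queries will hold for every guess, so we analyze the value only under \eqref{eq:guess}. Throughout this section, $T=\lceil\log(4n/k)\rceil$.

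\paragraph{Algorithms for small ground sets.}
We finish with adaptive sequencing \cite{BRS19b,KQBS20}. We need a version whose number of rounds depends on $|W|/k$ rather than on $|W|$, and prove it in Appendix~\ref{app:finish}.

\begin{proposition}\label{prop:finish}
Let $W\subseteq V$ satisfy $|W|\le Nk$, where $N\ge2$. With $O(n^2)$ queries per round, we can do the following.
\begin{enumerate}[label=(\alph*)]
\item Given $\lambda>0$ and $\eta\in(0,1/5]$, find a feasible set in $O(\eta^{-2}\log(1/\eta)\log(N/\eta))$ rounds. If $\OPT(W)\le k\lambda$, its expected value is at least $\OPT(W)-7\eta k\lambda$.
\item Given $H>0$ and $b\ge2$, find a feasible set in $O(1+\log_bN)$ rounds. If $\OPT(W)\ge kH$, its expected value is at least $kH/(4b)$.
\end{enumerate}
\end{proposition}

Our main positive result follows by shrinking the ground set twice.

\begin{theorem}\label{thm:near}
For every $\eps\in(0,1/2]$, there is an algorithm with ratio $1-\eps$ that makes $n^2\cdot\mathrm{poly}(\log n,1/\eps)$ queries in
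\[
 O\bigl(\eps^{-1}\log\log(4n/k)+\eps^{-2}\log^2(1/\eps)\bigr)
\]
rounds.
\end{theorem}
\begin{proof}
Let $\eta=\eps/20$. Apply Algorithm~\ref{alg:sparsify} to $V$ with $b=4$, $B=\lceil16/\eta\rceil$, and $H=\lambda$, obtaining $W_1$. Return $\emptyset$ if $|W_1|>(4T)^9k/\eta$. Otherwise apply it to $W_1$ with the same $b,B,H$ and with $T'=\lceil\log((4T)^9/\eta)\rceil$ in place of $T$, obtaining $W_2$. Return $\emptyset$ if $|W_2|>(4T')^9k/\eta$. Otherwise apply Proposition~\ref{prop:finish}(a) to $W_2$.

By Markov's inequality, we stop early with probability at most $2\eta$. Since $kH\ge\OPT$, each application of Theorem~\ref{thm:sparsify} lowers the optimum by at most $\eta k\lambda$. By \eqref{eq:guess}, the expected value is at least
\[
 (1-2\eta)(\OPT-9\eta k\lambda)\ge(1-2\eta)(1-18\eta)\OPT\ge(1-\eps)\OPT.
\]
As $T'=O(\log(T/\eta))$, the number of rounds is
\[
 O\Bigl(\eta^{-1}\log T+\eta^{-2}\log(1/\eta)\bigl(\log\log(2T)+\log(1/\eta)\bigr)\Bigr).
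\]
If $\log T\le\eta^{-4}$, then $\log\log(2T)=O(\log(1/\eta))$. Otherwise $\eta^{-1}\log(1/\eta)\le\sqrt{\log T}$, and the term containing $\log\log(2T)$ is $O(\eta^{-1}\log T)$. The stated bound holds in both cases.
\end{proof}

A larger base $b$ saves rounds at the expense of the ratio.

\begin{theorem}\label{thm:trade}
For every $\alpha\in(0,1/2]$, there is an algorithm with ratio $\alpha$ that makes $\mathrm{poly}(n)$ queries in $O(1+\log\log(4n/k)/\log(1/\alpha))$ rounds.
\end{theorem}
\begin{proof}
The best singleton suffices if $\alpha\le1/n$, and Theorem~\ref{thm:near} with $\eps=1/2$ suffices if $\alpha>2^{-11}$. Otherwise let $b=\lfloor(32\alpha)^{-1/3}\rfloor$, so that $4\le b\le n$. Apply Algorithm~\ref{alg:sparsify} to $V$ with $B=1$ and $H=\lambda/(4b^2)$. By \eqref{eq:guess}, we have $\OPT-b^2kH\ge k\lambda/4\ge kH$, and hence $\OPT(W)\ge kH$. With probability at least $1/2$, we have $|W|\le2(bT)^9k$. In that case apply Proposition~\ref{prop:finish}(b), and otherwise return $\emptyset$. The expected value is at least $kH/(8b)\ge\OPT/(32b^3)\ge\alpha\cdot\OPT$, and the number of rounds is $O(1+\log_bT)$.
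\end{proof}

\section{Hardness of using fewer rounds}\label{sec:hard}
This section shows that the dependence on $n$ in Section~\ref{sec:alg} is optimal.

\paragraph{Problem setting.}
We allow the algorithm randomization, unlimited computation, and a total of $\exp(n^{1/3})$ queries to arbitrary sets. It only has to succeed on assignment valuations.

\begin{theorem}\label{thm:hard}
For all sufficiently large $n$ and every $r\ge1$, there is a $k$ such that every $r$-round algorithm in this setting has ratio at most
\[
 768\Bigl(\frac{\ln\ln n}{\ln n}\Bigr)^{1/r}.
\]
\end{theorem}

Equivalently, ratio $\alpha$ requires $r\ge\ln(\ln n/\ln\ln n)/\ln(768/\alpha)$. Together with Theorems~\ref{thm:near} and~\ref{thm:trade}, this gives the following conclusion.

\begin{corollary}\label{cor:tight}
The adaptive complexity of GS maximization is $\Theta(\log\log n)$ for every fixed ratio in $(0,1)$. It is $\Theta(\log\log n/\log(1/\alpha))$, uniformly, for ratios $\alpha\in[1/\log n,1/2]$. Both statements also hold for assignment valuations.
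\end{corollary}

\subsection{Proof of Theorem~\ref{thm:hard}}
We give each element a non-increasing sequence of random \emph{grades}. A good solution needs elements whose last grade is high, but round $d$ will reveal only the first $d$ grades. Two kinds of pools conceal the later grades. Small pools accommodate the few highest-grade elements of a query. Large pools of low weight accommodate the others. Neither kind contributes much to a set of size $k$.

\paragraph{Parameters.}
Let $w,\mu\ge1$ be integers, to be chosen at the end, and put
\[
 m=rw,\qquad L=r(m+2)+1,\qquad K=16L,\qquad k=K\mu.
\]
For $0\le d\le r$ and integers $v\ge1$, define
\[
 \beta(d,v)=4\,(8w)^{r-d}\,2^{\lceil v/w\rceil}\ \ge\ 8.
\]

\paragraph{Grades.}
Each $e\in V$ receives labels $y_1(e),\dots,y_{r+1}(e)$, and all labels are independent. For $d\le r$, the label $y_d(e)$ is a non-negative integer with
\[
 \Pr[y_d(e)\ge v]=K^{-\sum_{u=1}^v\beta(d,u)}\qquad(v\ge0).
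\]
The last label $y_{r+1}(e)$ is $\infty$ with probability $1/K$ and is $0$ otherwise. The grades are $v_0(e)=m$ and $v_d(e)=\min\{v_{d-1}(e),y_d(e)\}$ for $1\le d\le r+1$.

\paragraph{Pools.}
Each pool has a \emph{level} $\ell$, a \emph{discount} $\kappa$, and a \emph{ceiling} $c$. An element $e$ placed in it earns
\begin{equation}\label{eq:weight}
 \min\{v_\ell(e)-\kappa,\ c\}.
\end{equation}
We use the following $L$ pools.
\begin{center}
\begin{tabular}{lcccl}
\toprule
Pool & Level & Discount & Ceiling & Capacity\\
\midrule
$M_d$ \ ($1\le d\le r$) & $d$ & $0$ & $\infty$ & $\mu$\\
$M_{r+1}$ & $r+1$ & $0$ & $\infty$ & $k$\\
$F_{d,\kappa}$ \ ($1\le d\le r$, $0\le\kappa\le m$) & $d$ & $\kappa$ & $d$ & $C_{d,\kappa}=\mu K^{\beta(d,\kappa+d)-1}$\\
\bottomrule
\end{tabular}
\end{center}
Let $f$ be the resulting assignment valuation. For $1\le d\le r$, let $f_d$ be the valuation obtained by replacing $v_\ell$ with $v_{\min\{\ell,d\}}$ in \eqref{eq:weight}. Then $f\le f_d$, and $f_d$ depends only on $y_1,\dots,y_d$. We first record the estimates for which the parameters were chosen.

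\begin{lemma}\label{lem:params}
Let $1\le d\le r$, $0\le\kappa\le m$, and $\beta=\beta(d,\kappa+d)$.
\begin{enumerate}[label=(\alph*)]
\item The pools of level greater than $d$ and discount at most $\kappa$ have total capacity at most $\mu K^{\beta/4}\le C_{d,\kappa}/2$.
\item Every $M_{d'}$, and every $F_{d',\kappa'}$ with $d'\ge d$ and $\kappa'\le\kappa$, has capacity at most $C_{d,\kappa}$.
\item For all $0\le j\le r$ and $v\ge1$, we have $\Pr[y_{d'}(e)\ge v\text{ for all }d'>j]\ge K^{-\beta(j,v)/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\beta(j,v)$ is non-decreasing in $v$, and $\beta(j+1,v+1)\le\beta(j,v)/4$. Hence $C_{d',\kappa'}\le\mu K^{\beta/4-1}$ for $d'>d$ and $\kappa'\le\kappa$. Also $\mu\le k\le\mu K^{\beta/4-1}$, because $\beta\ge8$. There are at most $K$ pools, and $C_{d,\kappa'}\le C_{d,\kappa}$ for $\kappa'\le\kappa$. This proves (a) and (b).

For (c), we have $\sum_{u=1}^v2^{\lceil u/w\rceil}\le2w\cdot2^{\lceil v/w\rceil}$. The probability is therefore $K^{-s}$ with
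\[
 s\le1+2w\sum_{d'=j+1}^r\beta(d',v)\le1+\frac{2w}{8w-1}\,\beta(j,v)\le1+\frac27\,\beta(j,v)\le\frac{\beta(j,v)}2.\qedhere
\]
\end{proof}

The next lemma is the core of the proof. A query chosen with knowledge of $d-1$ grades is almost always answered as if no grade decreased after level $d$.

\begin{lemma}\label{lem:hide}
Fix $1\le d\le r$, the labels $y_1,\dots,y_{d-1}$, and $X\subseteq V$. Then $f(X)=f_d(X)$ with probability at least $1-(2m+1)\exp(-\mu/6)$.
\end{lemma}
\begin{proof}
We take an optimal assignment for $f_d(X)$ and convert it into an assignment whose true weight is at least as large.

\underline{\textbf{Step 1:} reveal $y_d$.}
We claim that, except with probability $m\exp(-\mu/6)$, every $1\le v\le m$ satisfies
\begin{equation}\label{eq:balanced}
 |\{e\in X:v_d(e)\ge v\}|\ge\mu
 \quad\Longrightarrow\quad
 |\{e\in X:v_d(e)=v-1\}|\ge\mu K^{\beta(d,v)}/8.
\end{equation}
Let $X'=\{e\in X:v_{d-1}(e)\ge v\}$. The count on the left is the number of $e\in X'$ with $y_d(e)\ge v$. If its mean is at most $\mu/2$, it reaches $\mu$ with probability at most $\exp(-\mu/6)$. Otherwise, the number of $e\in X'$ with $y_d(e)=v-1$ has mean at least $(K^{\beta(d,v)}-1)\mu/2\ge\mu K^{\beta(d,v)}/4$. It falls below half of its mean with probability at most $\exp(-\mu/6)$. This proves the claim. Fix $y_d$ satisfying \eqref{eq:balanced}.

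\underline{\textbf{Step 2:} fix an assignment.}
Call an element \emph{deep} if it is placed in a pool of level greater than $d$. Among the optimal assignments for $f_d(X)$, fix one that minimizes $\sum_{e\text{ deep}}(1+v_d(e))$, without looking at the unrevealed labels. The \emph{nominal earning} of an element is its $f_d$-weight in this assignment, or zero if it is unassigned.

Let $e$ be deep, and let its pool have discount $\kappa_e$ and ceiling $c_e>d$. The function
\[
 \psi_e(s)=\min\{s-\kappa_e,\ c_e\}
\]
is non-decreasing and $1$-Lipschitz, and $\psi_e(s)\le s$. If $M_d$ had a free slot, we could move $e$ there. If it contained an element $z$ with $v_d(z)<v_d(e)$, we could swap $e$ and $z$. Either operation would reduce the minimized sum without reducing the $f_d$-weight. Hence
\begin{equation}\label{eq:many}
 |\{z\in X:v_d(z)\ge v_d(e)\}|\ge\mu\qquad\text{for every deep }e.
\end{equation}
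Define the \emph{index} of a deep element $e$ as $\max\{\kappa_e,v_d(e)-d\}\in\{0,\dots,m\}$. If $e$ has index $\kappa$, then
\begin{equation}\label{eq:index}
 v_d(e)\le\kappa+d,\qquad\text{and}\qquad v_d(e)<\kappa+d\ \Longrightarrow\ \kappa_e=\kappa.
\end{equation}
Write $\beta_\kappa=\beta(d,\kappa+d)$. By Lemma~\ref{lem:params}(a), at most $\mu K^{\beta_\kappa/4}$ deep elements have index at most $\kappa$.

\underline{\textbf{Step 3:} find donors.}
Call $\kappa\in\{0,\dots,m\}$ \emph{crowded} if $F_{d,\kappa}$ is at least half full. We define a set $D_\kappa$ of \emph{donors} in two situations.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa$ is crowded, $D_\kappa$ is the set of occupants of $F_{d,\kappa}$.
\item If $\kappa$ is not crowded and some deep $e$ has $v_d(e)=\kappa+d$, then $D_\kappa$ consists of all $z\in X$ with $v_d(z)=\kappa+d-1$ and nominal earning at most $d-1$.
\end{enumerate}
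In both situations, $|D_\kappa|\ge C_{d,\kappa}/2$. This is clear for (i). For (ii), \eqref{eq:many} and \eqref{eq:balanced} give at least $\mu K^{\beta_\kappa}/8=2LC_{d,\kappa}$ elements with $v_d=\kappa+d-1$. Such an element has nominal earning at least $d$ only if it is in some $M_{d'}$, or in some $F_{d',\kappa'}$ with $d'\ge d$ and $\kappa'<\kappa$. By Lemma~\ref{lem:params}(b), these pools hold at most $LC_{d,\kappa}$ elements.

Now reveal the remaining labels. Call $z\in D_\kappa$ \emph{good for $\kappa$} if $y_{d'}(z)\ge\kappa+d$ for all $d'>d$. By Lemma~\ref{lem:params}(c), the number of good donors in $D_\kappa$ is binomial with mean at least
\[
 \tfrac12C_{d,\kappa}K^{-\beta_\kappa/2}=\tfrac12\mu K^{\beta_\kappa/2-1}\ge2\mu K^{\beta_\kappa/4}.
\]
Thus, except with probability $(m+1)\exp(-\mu/4)$, every defined $D_\kappa$ has at least $\mu K^{\beta_\kappa/4}$ good donors. Assume that this holds.

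\underline{\textbf{Step 4:} repair the assignment.}
Call $e$ \emph{overrated} if it is deep and $v_{r+1}(e)<v_d(e)$. Every other element truly earns its nominal earning. No good donor is overrated: in (i) it is not deep, and in (ii) its grade does not decrease after level $d$. To each overrated element whose index $\kappa$ has a donor set, we allot a good donor from $D_\kappa$. Processing the indices in increasing order, we can choose all these donors distinct, by the count at the end of Step~2.

We move each overrated $e$ of index $\kappa$ to $F_{d,\kappa}$. Put $x=v_d(e)$. The nominal earning of $e$ is $\psi_e(x)$, and its true earning after the move is $x-\kappa$ by \eqref{eq:index}. If $\kappa$ is not crowded, Lemma~\ref{lem:params}(a) guarantees enough free slots for all deep elements of index $\kappa$. There are three cases.

\emph{Case 1: $\kappa$ is crowded.} Swap $e$ with its donor $z$, and let $u=\min\{v_d(z),\kappa+d\}$. The nominal earning of $z$ is $u-\kappa$. Since $z$ is good, all its grades are at least $u$, so it now truly earns at least $\psi_e(u)$. The pair loses nothing provided that $\psi_e(x)-\psi_e(u)\le x-u$. For $u\le x$, this is the Lipschitz property. For $u>x$, \eqref{eq:index} gives $\kappa_e=\kappa$. Then $x-\kappa<u-\kappa\le d<c_e$, and equality holds.

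\emph{Case 2: $\kappa$ is not crowded and $x<\kappa+d$.} Move $e$ to a free slot. By \eqref{eq:index}, we have $\psi_e(x)=x-\kappa$, so nothing is lost.

\emph{Case 3: $\kappa$ is not crowded and $x=\kappa+d$.} Move $e$ to a free slot, where it earns $d$, and place its donor $z$ in the vacated slot. There $z$ truly earns $\psi_e(x-1)\ge\psi_e(x)-1$. Its nominal earning was at most $d-1$, so the pair again loses nothing.

These operations involve disjoint sets of elements and respect all capacities. The resulting assignment has true weight at least $f_d(X)$. Since $f\le f_d$, the lemma follows.
\end{proof}

We can now choose the parameters and eliminate the rounds.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Set
\[
 \mu=\lfloor\sqrt n\rfloor,\qquad
 w=\Bigl\lfloor\frac1{16}\Bigl(\frac{\ln n}{12\ln\ln n}\Bigr)^{1/r}\Bigr\rfloor.
\]
If $w=0$, the claimed bound exceeds one. Otherwise $w\ge(\ln n/\ln\ln n)^{1/r}/384$. Put $\xi=(16w)^r\le\ln n/(12\ln\ln n)$. Then $m\le\xi\le\ln n$ and $K\le64r^2w\le\xi^2$, so $K^{3\xi}\le\exp(6\xi\ln\xi)\le\sqrt n$.

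As $\beta(0,m)=4\xi$, Lemma~\ref{lem:params}(c) shows that the number of elements with $v_{r+1}=m$ has mean at least $nK^{-2\xi}\ge\sqrt n\,K^\xi\ge2k$. Any $k$ of them earn $km$ in $M_{r+1}$. Hence $\E[\OPT]\ge(1-\exp(-k/4))km\ge\frac34km$.

Fix the internal randomness of the algorithm. Consider an \emph{ideal run}, in which the queries of round $d$ are answered by $f_d$. If this run violates the query limit or fails to output a feasible set, we stop it and let it output $\emptyset$. Its queries in round $d$ depend only on $y_1,\dots,y_{d-1}$. By Lemma~\ref{lem:hide} and a union bound, all its answers agree with $f$ except with probability
\[
 \exp(n^{1/3})(2m+1)\exp(-\mu/6)\le\frac1{4w}
\]
for large $n$. When they agree, the ideal run is the real run.

The output $S$ of the ideal run is independent of $y_{r+1}$. In any assignment of $S$, the pools $F_{d,\kappa}$ contribute at most $rk$, and $M_1,\dots,M_r$ contribute at most $r\mu m$. The pool $M_{r+1}$ contributes at most $m\,|\{e\in S:y_{r+1}(e)=\infty\}|$. Since $K\ge8(r+1)w$,
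\[
 \E[f(S)]\le km\Bigl(\frac1w+\frac{r+1}{K}\Bigr)\le\frac{9km}{8w}.
\]
No feasible set has value above $km$, so the real output has expected value at most $\frac{3km}{2w}$. This remains true after averaging over the algorithm's randomness. An algorithm with ratio $\alpha$ must therefore satisfy $\alpha\cdot\frac34km\le\frac{3km}{2w}$. Thus $\alpha\le2/w$, which proves the theorem.
\end{proof}

\begin{remark}
The growth of $\beta(d,v)$ in $v$ is what makes the bound tight. If $\beta$ were constant in $v$, Lemma~\ref{lem:params}(c) would require it to grow by a factor of order $m=rw$ per level. For constant $w$, this would give only $\Omega(\log\log n/\log\log\log n)$ rounds. Doubling it every $w$ grades reduces the factor to $O(w)$ per level, at a total additional cost of $2^r$.
\end{remark}

\section{Conclusion and discussion}
We have determined the adaptive complexity of GS maximization under a cardinality constraint. It is $\Theta(\log\log n)$ for every constant ratio below one, and $\Theta(\log\log n/\log(1/\alpha))$ for $1/\log n\le\alpha\le1/2$. The upper bounds use only monotonicity, submodularity, and one exchange inequality. The lower bound already holds for assignment valuations.

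Our bounds are not tight when $\eps$ tends to zero with $n$. In particular, we do not know whether an exact maximizer can be found in polylogarithmically many rounds. We have also not optimized the number of queries, and it would be useful to retain $O(\log\log n)$ rounds with a nearly linear number. Finally, the trade-off determines the best $r$-round ratio only up to a constant factor in the exponent of $\log n$. The exact exponent for a fixed $r\ge2$ remains open.

\appendix
\section{Proof of Proposition~\ref{prop:finish}}\label{app:finish}
Both algorithms grow a set $A\subseteq W$, initially empty. For a threshold $\tau>0$, a \emph{candidate} is an element $e\in W\setminus A$ with $f(e\mid A)\ge\tau$. The set of candidates can only shrink as $A$ grows.

A \emph{$\gamma$-sweep}, for $\gamma\in(0,1)$, orders the current candidate set $C$ uniformly at random. It adds the elements to $A$ in this order until at most $\gamma|C|$ candidates remain. It takes two rounds of $O(n^2)$ queries: one finds $C$, and the other finds all marginal values with respect to all prefixes.

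Call an addition \emph{successful} if the element is still a candidate when it is added. Whether a sweep continues depends only on its earlier additions. If it continues, the next element is uniform among at most $|C|$ elements, more than $\gamma|C|$ of which are candidates. Hence each addition in a sweep is successful with probability at least $\gamma$, conditionally on all earlier additions.

\begin{proof}[Proof of (a)]
Let $J=\lceil2\eta^{-1}\ln(1/\eta)\rceil$ and $\tau_j=(1-\eta)^j\lambda/\eta$, so that $\tau_J\le\eta\lambda$. In phase $j=0,\dots,J$, use threshold $\tau_j$. Perform $(1-\eta)$-sweeps until at most $\eta k/(J+1)$ candidates remain, and then add all the remaining candidates. Additions made by sweeps in phases $j\ge1$ are \emph{charged}, and all others are \emph{free}. Stop immediately if $k$ charged additions have been made. Output a uniformly random subset of $A$ of size $\min\{k,|A|\}$. Each phase has $O(\eta^{-1}\log(N/\eta))$ sweeps, which gives the bound on rounds.

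Assume $\OPT(W)\le k\lambda$. Let $\Psi(A,i)=\max\{f(A\cup Y):Y\subseteq W\setminus A,\ |Y|\le i\}$. For $a\in W\setminus A$ and $i\ge1$, we have
\begin{equation}\label{eq:robust}
 \Psi(A+a,i-1)\ge\Psi(A,i)-\Bigl(\max_{e\in W\setminus A}f(e\mid A)-f(a\mid A)\Bigr).
\end{equation}
This is the one-step inequality in the proof of \cite[Theorem~3.1]{OS24}. To verify it, let $Y$ attain $\Psi(A,i)$. If $a\in Y$ or $|Y|<i$, it follows from monotonicity. Otherwise, Proposition~\ref{prop:exchange}(b) gives $e\in Y$ with $f(A+a)+f(A\cup Y)\le f(A+e)+f((A\cup Y)+a-e)$, which implies \eqref{eq:robust}.

Let $R$ be the sum of the parenthesized errors in \eqref{eq:robust} over the charged additions. We track $\Psi(A,i)$, where $i$ is $k$ minus the number of charged additions so far. It starts at $\OPT(W)$, and free additions do not decrease it. At the end, either $i=0$ or all marginal values in $W$ are below $\tau_J$. Thus $\Psi(A,i)\le f(A)+\eta k\lambda$, and
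\begin{equation}\label{eq:value}
 f(A)\ge\OPT(W)-R-\eta k\lambda.
\end{equation}
During phase $j\ge1$, all marginal values in $W$ are below $\tau_{j-1}$, and a charged addition has conditional expected gain at least $(1-\eta)^2\tau_{j-1}$. Its conditional expected error is therefore at most $(1-\eta)^{-2}-1\le3\eta$ times its conditional expected gain. By submodularity, the charged gains sum to at most the value of the set of charged elements, which is at most $k\lambda$. Hence $\E[R]\le3\eta k\lambda$.

Let $G$ be the number of free additions. Those at the ends of phases number at most $\eta k$. Any $g\le k$ elements added successfully by sweeps in phase $0$ have value at least $g\lambda/\eta$, so there are at most $\eta k$ such elements. The sweeps of phase $0$ thus make at most $\eta k/(1-\eta)$ additions in expectation, and $\E[G]\le3\eta k$.

Finally, submodularity implies that the output has conditional expected value at least $\frac{k}{k+G}f(A)$. This is at least $\min\{f(A),\OPT(W)\}-\frac Gk\OPT(W)$. By \eqref{eq:value}, its expectation is at least $\OPT(W)-7\eta k\lambda$.
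\end{proof}

\begin{proof}[Proof of (b)]
Use threshold $\tau=H/2$. Perform $(1/b)$-sweeps until at most $k$ candidates remain, stopping immediately if $|A|=k$. If $|A|=k$, output $A$. Otherwise output the better of $A$ and the remaining candidate set $C$. There are at most $\lceil\log_bN\rceil$ sweeps.

Each addition has conditional expected gain at least $\tau/b$, so $\E[f(A)]\ge(\tau/b)\,\E|A|$. If $\Pr[|A|=k]\ge1/2$, this is at least $kH/(4b)$. Otherwise, we have $|A|<k$ with probability at least $1/2$. In that event,
\[
 kH\le\OPT(W)\le f(A\cup C)+k\tau\le f(A)+f(C)+kH/2,
\]
so the output has value at least $kH/4$. Its expected value is then at least $kH/8\ge kH/(4b)$.
\end{proof}

\end{document}
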